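# What Interval Bounds Can Remember: An Exact Law for Nonnegative Diagonal Recurrences over Unbounded Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval bound propagation (IBP) can certify models such as Mamba on contexts of any length, because boxes follow a nonnegative diagonal recurrence without wrapping. We determine how good these certificates can be when the model is chosen as favourably as possible. Let $\rho$ be the receptive field of the convolutions, and consider recalling the token at lag $d$ under $\ell_\infty$ perturbations of radius $\varepsilon\le 1/(d+2)$. Over nonnegative diagonal stacks whose clean error tends to zero, the best worst-case certified error is exactly $(2(d-\rho)_++1)\,\varepsilon$, although the target moves by only $\varepsilon$. The lower bound holds at every width and for all continuous gates. One scan layer with constant decay and ReLU token-wise maps approaches it. The same factors give a certified universal approximation theorem for fading-memory filters.

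We then prove a barrier for every contracting block-diagonal linear recurrence, selective or not, and every verifier that keeps one convex set per block. At fixed block and kernel size, a bounded loss at small radii requires depth linear in $d$. At fixed depth, the loss grows at least linearly in $d$ for real eigenvalues, and at least logarithmically for arbitrary ones. These limits are caused by the unbounded context. Two layers are certifiably universal without loss up to any fixed length, and at all lengths if one channel is an undamped rotation. All statements are in real arithmetic.

## 1 Introduction

Xie and Alanwar (2026) study when IBP remains informative on unbounded contexts. For the nonnegative diagonal scans of Mamba (Gu and Dao, 2023) and related models, they show that boxes are exact in time given the coefficient boxes, and they obtain certificates whose cost is independent of the context length. Their naturally trained models nevertheless have very loose bounds. This raises a question that an analysis of a given model cannot answer: can the looseness be removed by choosing a better model?

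For feed-forward networks it can. Every continuous function on a compact set is approximated by a ReLU network on which IBP is almost exact (Baader et al., 2020). Diagonal state-space models are also universal approximators (Wang and Xue, 2023). With an exact scan and almost exact token-wise maps, one would expect them to be certifiably universal at bounded depth.

They are not, and the reason is a loss of timing. A contracting model that has read a long uniform prefix no longer knows its position. If the input boxes contain several time shifts of one signal, the convex set of each block must contain the states of those shifts. The recurrence then fills in states that belong to no admissible input. We compute this effect exactly for nonnegative diagonal stacks, and bound it from below for all contracting linear recurrences.

**What is new.**

1. *An exact law* (Theorem 3.2, Corollary 3.3). At its best, IBP on a nonnegative diagonal stack treats a small perturbation of radius $\varepsilon$ as one of radius $(2(j-\rho)_++1)\varepsilon$ at lag $j$. This is achievable for every fading-memory filter. Conversely, one pair of inputs, independent of the model, realises these radii at all lags up to a given one.
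2. *A barrier for contracting linear recurrences* (Theorems 3.7 and 3.8). With one convex set per block, a bounded loss limits memory to a number of tokens proportional to the depth. The constant depends on the loss and on the block and kernel sizes, but not on the width, weights or time constants. In a fully adversarial context, no two documents can be certifiably told apart beyond an explicit gap.
3. *A remedy* (Proposition 3.9). One input-independent undamped rotation removes the loss at depth two. A contracting timer does the same up to any fixed length, so tests at bounded length cannot rule the barrier out.

## 2 Setting

**Models.** Tokens $x_t$ lie in $[-1,1]^m$, and we write $h^0_t=x_t$. The lower bounds use only one coordinate. A *stack* has $Q$ layers and kernel size $k$. Put $\kappa=k-1$ and $\rho=Q\kappa$. The *view* of layer $\ell$ at time $t$ is

$$v^\ell_t=\big(h^j_s:\ 0\le j<\ell,\ \ t-(\ell-j)\kappa\le s\le t\big).$$

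The state $h^\ell_t$ consists of any finite number of blocks, each of real dimension at most $b$. The blocks and the output obey

$$h^{\ell,i}_t=A^{\ell,i}(v^\ell_t)\,h^{\ell,i}_{t-1}+u^{\ell,i}(v^\ell_t),\qquad y_t=\Psi(v^Q_t,h^Q_t). \tag{1}$$

The maps $A^{\ell,i}$, $u^{\ell,i}$ and $\Psi$ are arbitrary continuous functions. They absorb convolutions, normalisations, gates, residual connections and feed-forward blocks. A context occupies times $t_0,\dots,T$, and all $h^j_s$ vanish for $s<t_0$. Padding inside the convolutions instead changes only the first $\rho$ steps and affects no lower bound.

We distinguish three classes.

- A stack is *contracting* if every $A^{\ell,i}(v)$ has spectral radius below 1. Damped complex-diagonal layers are examples with $b=2$.
- It has *real spectrum* if, in addition, all their eigenvalues are real. Signed diagonal layers and gated delta-rule layers are examples.
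- It is *nonnegative diagonal* if $b=1$ and $A^{\ell,i}(v)\in[0,1)$. This includes the Mamba, S4D-type and minGRU-type models of Xie and Alanwar.

**Certificates.** Each position has an input box $X_t$. An input $z$ is *admissible* if $z_t\in X_t$ for all $t$.

**Definition 2.1 (Blockwise certificate).** A blockwise certificate consists of convex sets $H^{\ell,i}_t$ and an output set $Y$. Put $H^0_t=X_t$ and $H^\ell_t=\prod_iH^{\ell,i}_t$, with all sets equal to $\{0\}$ before $t_0$. Let $V^\ell_t$ be the product of the sets of the entries of the view. We require

$$A^{\ell,i}(v)h+u^{\ell,i}(v)\in H^{\ell,i}_t\qquad\text{for all }v\in V^\ell_t,\ h\in H^{\ell,i}_{t-1}, \tag{2}$$

and $Y\supseteq\Psi(V^Q_T\times H^Q_T)$.

IBP produces such certificates, and so do per-mode disks. A verifier may be exact inside all token-wise maps. It may also partition the channels of a diagonal layer into fixed groups of size $b$ and keep an arbitrary convex set for each group. Relations between different blocks or times, as in CROWN or zonotopes with shared symbols, are not covered.

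**Targets and loss.** A real-valued filter $F(x_0,x_{-1},\dots)$ has *fading memory* if it is continuous in the product topology. Finite contexts are aligned to end at time 0 and padded with zeros. Let $X^\varepsilon(x)$ be the sequence of $\ell_\infty$ balls of radius $\varepsilon$ around the tokens of $x$, intersected with $[-1,1]^m$. The *certified error* of a stack and a verifier is

$$W(\varepsilon)=\sup_x\ \sup_{y\in Y}\ |y-F(x)|,$$

where $x$ ranges over finite contexts of all lengths and $Y$ is the output set for $X^\varepsilon(x)$. *Recall at lag $d$* is the filter $F(x)=x_{-d}$ on scalar tokens. For recall, we call $W(\varepsilon)/\varepsilon$ the *loss*.

**Limit semantics.** An input with an infinite past is *tame* if its states at every fixed time converge as $t_0\to-\infty$. We write $h^\ell_t[z]$ and $y_t[z]$ for the limits. They satisfy (1), and $h^\ell_t[z_{\cdot-a}]=h^\ell_{t-a}[z]$.

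**Definition 2.2 (Forced outputs).** Given boxes $(X_t)_{t\le T}$, let $\mathcal H^{\ell,i}_t$ be the smallest convex sets that contain $h^{\ell,i}_t[z]$ for every tame admissible $z$ and satisfy (2), with $\mathcal H^0_t=X_t$. Write $\mathcal V^\ell_t$ for their view sets. An output is *forced* if it lies in $\Psi(\mathcal V^Q_T\times\mathcal H^Q_T)$.

**Lemma 2.3.**
(a) In a contracting stack, every input that is constant in the far past is tame. In a nonnegative diagonal stack, every input is tame.
(b) Let $y$ be forced, and let $Y^{(t_0)}$ be the output set of any blockwise certificate for $(X_t)_{t_0\le t\le T}$. Then $\operatorname{dist}(y,Y^{(t_0)})\to0$ as $t_0\to-\infty$.

The $K$-uniform hull of Xie and Alanwar contains the IBP boxes for all numbers of context periods, and their infinite-context box is the limit of these boxes. Both therefore contain every forced output.

## 3 Theory

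All proofs are in Appendix A.

### 3.1 An interval cannot skip a time step

**Lemma 3.1 (Sandwich).** Consider a nonnegative diagonal stack. Suppose that

$$z_{t-1},\,z_{t+1}\in X_t\quad\text{for all }t\le0,\qquad z_t\in X_t\quad\text{for }-\rho\le t\le0.$$

Then $y_0[z]$ is forced.

Before the last $\rho+1$ positions, $z$ itself may be far from admissible. For example, take an unperturbed alternating context of two tokens, followed by $\rho+1$ positions at which either token is allowed. The certificate must also cover an input in which *every unperturbed token is flipped*.

### 3.2 The exact price of memory

Define

$$R_j=2(j-\rho)_++1,\qquad C_\varepsilon(x)=\big\{z:\ z_{-j}\in[-1,1]^m,\ \|z_{-j}-x_{-j}\|_\infty\le R_j\varepsilon\ \text{ for all }j\ge0\big\}.$$

**Theorem 3.2 (Certified universal approximation, with its exact loss).** Fix $Q,k\ge1$.

(i) For every fading-memory filter $F$ and every $\eta>0$ there is a nonnegative diagonal stack, with constant decays and ReLU token-wise maps, whose IBP output on $X^\varepsilon(x)$ lies in

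$$\Big[\min_{C_\varepsilon(x)}F-\eta,\ \max_{C_\varepsilon(x)}F+\eta\Big]$$

for every finite context $x$ and every $\varepsilon\ge0$. Only its last layer has a scan.

(ii) Let $D\ge\rho$ and $0<\varepsilon\le1/(D-\rho+2)$. There are scalar inputs $x$ and $z$, both zero in the far past, with

$$(-1)^j(z_{-j}-x_{-j})\ \begin{cases}=R_j\varepsilon,&0\le j\le D,\\ \ge0,&j>D,\end{cases}$$

such that $y_0[z]$ is forced for $X^\varepsilon(x)$ in every nonnegative diagonal stack with these $Q$ and $k$.

To state the resulting optimum, take the infimum of $W(\varepsilon)$ over blockwise verifiers and over nonnegative diagonal stacks, with the given $Q$ and $k$, whose clean error is at most $\eta$ on all finite contexts. Let $W^*(F,\varepsilon)$ be the limit of this infimum as $\eta\downarrow0$.

**Corollary 3.3 (The law).**

(a) For recall at lag $d$ and $0<\varepsilon\le1/((d-\rho)_++2)$,

$$W^*(F,\varepsilon)=\big(2(d-\rho)_++1\big)\,\varepsilon .$$

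With no assumption on the clean error, $W(\varepsilon)$ is still at least half of this.

(b) Let $w_j\ge0$ be summable. If $|F(x)-F(x')|\le\sum_jw_j\|x_{-j}-x'_{-j}\|_\infty$ for all $x,x'$, then $W^*(F,\varepsilon)\le\sum_jw_j\min\{R_j\varepsilon,2\}$. For $F(x)=\sum_j(-1)^jw_jx_{-j}$,

$$\lim_{\varepsilon\downarrow0}\frac{W^*(F,\varepsilon)}{\varepsilon}=\sum_jw_jR_j\in[0,\infty].$$

Thus depth helps only through the convolutions, and selectivity does not improve the optimum. With $Q=2$ and $k=4$, as in Xie and Alanwar, the optimal loss at lag 1024 is 2037.

Part (b) separates robustness from certifiability. Every filter in the class is $O(\varepsilon)$-robust. All of them admit $O(\varepsilon)$ certificates exactly when $\sum_jjw_j<\infty$. For $w_j=(j+1)^{-\alpha}$ with $1<\alpha<2$, the alternating filter has $W^*=\Theta(\varepsilon^{\alpha-1})$.

### 3.3 Larger blocks and damped rotations leave an unbounded loss

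Lemma 3.1 uses the sign of the decay. A rotating channel can retain the phase of a signal after it has faded, and a wide layer can have channels at all relevant frequencies. A general lower bound must defeat all these channels with a single input. The following notion isolates what is needed from each block.

**Definition 3.4.** Let $E\subseteq\mathbb Z_N$. The triple $(N,E,L)$ *averages* an affine map $f$ if, for every $h$, the $N$ sets

$$\operatorname{conv}\{f^s(h):\ 0\le s\le L,\ \ r-s\in E \bmod N\},\qquad r\in\mathbb Z_N,$$

have a common point.

**Lemma 3.5 (Averaging).** Let $f$ be an affine map of a real space of dimension at most $b$.
(i) If its linear part has only real eigenvalues and $N\ge3$ is odd, then $(N,\{0\},(b+1)N)$ averages $f$.
(ii) Let $N=2^p$ with $p\ge1$, and let $E_p$ be the set of sums of at most $b$ powers of two, modulo $N$. Then $(N,E_p,(b+1)N^2)$ averages $f$, whatever its eigenvalues.

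The triple does not depend on $f$. In (ii), adding an element of $E_p$ changes the number of alternations in a binary expansion by at most $2b$, while this number ranges up to $p-1$. These shifts therefore defeat every block while barely moving a suitable signal.

**Proposition 3.6 (Overlap).** Consider a contracting stack and an integer $q\ge1$. Suppose that $(N,E,L)$ averages every composition of $q$ update maps of any one block. Put $T_0=Q(\kappa+L)$ and $T=qT_0$. For every tame input $z$ and every token $o$ there is an output $y^*$ that is forced at time $T$ for every box sequence satisfying both conditions below.

- $o\in X_t$ for $0\le t\le T$.
- For some $c\in\mathbb Z_N$, the delayed input $z_{\cdot-qa}$ is admissible for every $a\in\{0,\dots,T_0\}$ with $a\in c+E\bmod N$.

The output $y^*$ does not depend on $c$, so the certificate loses the phase of the input.

**Theorem 3.7 (Barrier for contracting linear recurrences).** For recall at lag $d$, every contracting stack and every blockwise verifier satisfy, for all $\varepsilon>0$,

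$$W(\varepsilon)\ \ge\ \min\Big\{\frac12,\ \frac{\varepsilon}{4b}\Big(\log_8\frac{d}{Q(k+b)}-2\Big)\Big\}.$$

If the stack has real spectrum, then

$$W(\varepsilon)\ \ge\ \min\Big\{\frac12,\ \frac{\varepsilon}{2}\Big(\frac{d}{Q(k+3b+2)}-1\Big)\Big\}.$$

In particular, $W(\varepsilon)\le R\varepsilon<\frac12$ implies $d\le8^{4bR+2}\,Q(k+b)$. For real spectrum it implies $d\le(2R+1)\,Q(k+3b+2)$.

The linear dependence on depth is optimal. A convolution followed by a shift-register block delays a token by $k+b-2$ steps with exact intervals, so loss 1 is possible up to lag $Q(k+b-2)$.

Theorem 3.7 concerns a worst-case signal. If the surrounding context is adversarial, the failure affects every pair of documents. Let $S$ be a token set, and call a position *free* if its box contains $S$. For a document $\omega\in S^n$, let $X(\omega,\Delta)$ consist of an infinite free prefix, the unperturbed document, and $\Delta$ further free positions.

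**Theorem 3.8 (No two documents can be separated).** Consider a contracting stack. Suppose that

$$\Delta>nQ\big(k+(b+1)2^{8b+4}\big),$$

or that the stack has real spectrum and $\Delta>Q\big(k+(b+1)(2n+1)\big)$. Then for all $\omega,\omega'\in S^n$, some output is forced for both $X(\omega,\Delta)$ and $X(\omega',\Delta)$. Consequently, two closed logit boxes that contain blockwise output sets for $\omega$ and $\omega'$, respectively, at arbitrarily large prefix lengths cannot certify different labels.

The task itself is solvable. By Theorem 3.2(i) with $\varepsilon=0$, one nonnegative diagonal layer distinguishes any two different documents at this fixed lag, whatever the other tokens are. Only the certificate fails. Xie and Alanwar's impossibility result for trailing contexts of *every* length has a different cause, since there the model really forgets.

### 3.4 A clock removes the loss

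**Proposition 3.9.** Let $F$ have fading memory and let $\eta>0$. Call IBP *$\eta$-exact* on a box sequence if its output lies in $[\min F-\eta,\max F+\eta]$, with the extrema taken over admissible inputs. Each of the following exists, with $Q=2$, $k=1$, and token-wise maps built from affine maps, ReLUs and products.

(a) A stack on which IBP is $\eta$-exact for all box sequences of all lengths. Its first layer is one input-independent undamped rotation, and its second layer is nonnegative diagonal.

(b) For every $T_{\max}$, a nonnegative diagonal stack on which IBP is $\eta$-exact for all box sequences of length at most $T_{\max}$.

The rotation in (a) cannot wrap, because its box is a point. So contraction cannot be dropped from Theorems 3.7 and 3.8. By (b), a model can have almost perfect certificates on every context up to any prescribed length, although Corollary 3.3 still applies to it.

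## 4 Related work

**Expressivity under convex relaxations.** Baader et al. (2020) and Wang et al. (2022) prove interval universal approximation for feed-forward networks. We use the former for the final readout. Mirman et al. (2021) show that exact interval certification can be impossible. Salman et al. (2019) and Mao et al. (2024) give barriers for single-neuron and multi-neuron relaxations on particular networks. Our lower bounds hold for every model in a class, and they persist when an arbitrary constant loss is allowed.

**State-space models.** Xie and Alanwar (2026) is the closest work, and we adopt its threat models and limit semantics. Thapliyal (2026) and Humphries and Midgley (2026) also give perturbation bounds that are independent of the length. These papers bound given models, whereas we optimise over models. Fading-memory approximation goes back to Boyd and Chua (1985). The role of eigenvalues in uncertified expressivity is studied by Sarrof et al. (2024), Grazzi et al. (2024), Ran-Milo et al. (2024) and Shakerinava et al. (2026). Our targets can be approximated by one nonnegative diagonal layer, so those obstructions do not account for ours.

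**Borrowed ideas.** The Cantor-set encoding in Theorem 3.2(i) is that of Siegelmann and Sontag (1995). Polynomials with nonnegative coefficients and prescribed roots off the positive axis are classical. The use of a Hamming-type weight to evade individual frequencies is inspired by Kříž (1987).

## 5 Limitations and conclusion

**Limitations.** The lower bounds are worst-case statements about blockwise verifiers. The prefix length at which they take effect depends on the model's time constants. The constructions use deep token-wise networks and precision that grows with the lag, and we do not claim that training finds them. The constant is exact only for nonnegative diagonal stacks. The logarithmic bound of Theorem 3.7 is numerically weak, and we have no matching construction. Whether damped complex modes achieve polylogarithmic loss at polylogarithmic depth remains open.

**Conclusion.** Exactness in time does not make a diagonal stack certifiably universal. For nonnegative diagonal stacks, each token of lag beyond the receptive field adds exactly 2 to the optimal loss of recall. No contracting linear recurrence of fixed depth, block size and kernel size has bounded loss under a blockwise verifier. A position signal that does not decay removes the obstruction.

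## Map of the appendix

| Statement | Proof |
|---|---|
| Lemma 2.3 | A.1 |
| Lemma 3.1, Theorem 3.2(ii) | A.2 |
| Theorem 3.2(i), Corollary 3.3 | A.3 |
| Lemma 3.5, Proposition 3.6 | A.4 |
| Theorems 3.7 and 3.8 | A.5 |
| Proposition 3.9 | A.6 |

## A Proofs

### A.1 Limits and forced outputs

**Proof of Lemma 2.3.** (a) Feed a constant token to a contracting stack, and argue by induction over the layers. If the lower layers converge as the time since the start grows, the coefficients of a block converge to some $(A,u)$, where $A$ has spectral radius below 1. In a norm with $\|A\|<1$, the updates are eventually uniform contractions. So the block converges to $(I-A)^{-1}u$.

If an input is constant up to time $t_1$, its states at each time $t\le t_1$ therefore converge as $t_0\to-\infty$. Later states converge by continuity.

For a nonnegative diagonal stack, suppose that the lower layers converge at each fixed time and are bounded uniformly in $t$ and $t_0$. By compactness, the coefficients of a channel satisfy $0\le A_t\le\bar a<1$ and $|u_t|\le U$. The state is $\sum_{t_0\le s\le t}A_t\cdots A_{s+1}u_s$. Each term converges as $t_0\to-\infty$ and is bounded by $U\bar a^{t-s}$. Hence the state is bounded and converges, which completes the induction.

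(b) For each block and time, consider the set of points whose distance to $H^{\ell,i}_t$ tends to zero as $t_0\to-\infty$. These sets are convex. They contain the limit states of tame admissible inputs, because (2) keeps the true states inside each certificate. They satisfy (2), by continuity of the coefficient maps. So they contain $\mathcal H^{\ell,i}_t$, and continuity of $\Psi$ gives the claim. ∎

### A.2 The exact lower bound

**Proof of Lemma 3.1.** We show by induction on $\ell$ that

$$h^\ell_t[z]\in\mathcal H^\ell_t\qquad\text{for }-(Q-\ell)\kappa\le t\le0. \tag{3}$$

For $\ell=0$ this is a hypothesis. Let $\ell\ge1$, and let $t$ be in the stated range. An entry $h^j_s[z]$ of the view has $s\ge t-(\ell-j)\kappa\ge-(Q-j)\kappa$. So the true view of $z$ lies in $\mathcal V^\ell_t$.

Fix a channel $i$. Let $f(h)=Ah+u$ be its update at this view, and let $p=h^{\ell,i}_{t-1}[z]$, so that $f(p)=h^{\ell,i}_t[z]$.

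- The input $z_{\cdot-1}$ is admissible and has state $p$ at time $t$. Hence $p\in\mathcal H^{\ell,i}_t$.
- The input $z_{\cdot+1}$ is admissible and has state $f(p)$ at time $t-1$. By (2), $f(f(p))\in\mathcal H^{\ell,i}_t$.

Since $A\ge0$, the identity

$$f(p)=\frac{A\,p+f(f(p))}{1+A}$$

is a convex combination. This proves (3). At $\ell=Q$ and $t=0$, both arguments of $\Psi$ lie in their forced sets. ∎

**Proof of Theorem 3.2(ii).** For $j\in\mathbb Z$ put

$$\alpha_j=\min\big\{1+2\lfloor(j-\rho)_+/2\rfloor,\ (2D-\rho+3-j)_+\big\}.$$

The first term is the minimum for $j\le D+1$. Moreover $0\le\alpha_j\le D-\rho+2$ and $|\alpha_{j+1}-\alpha_{j-1}|\le2$ for all $j$. We have $\alpha_j=1$ for $j\le\rho+1$, and $\alpha_j=0$ for large $j$. Define

$$z_{-j}=(-1)^j\alpha_j\varepsilon,\qquad x_{-j}=\begin{cases}0,&0\le j\le\rho,\\ \tfrac12(z_{-j-1}+z_{-j+1}),&j>\rho.\end{cases}$$

Both inputs take values in $[-1,1]$ and vanish in the far past.

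For $j>\rho$, the values $z_{-j-1}$ and $z_{-j+1}$ differ by at most $2\varepsilon$, so both are within $\varepsilon$ of $x_{-j}$. For $0\le j\le\rho$, the values $z_{-j-1}$, $z_{-j}$ and $z_{-j+1}$ all have modulus $\varepsilon$. Lemma 3.1 therefore shows that $y_0[z]$ is forced.

The quantity $(-1)^j(z_{-j}-x_{-j})/\varepsilon$ equals 1 for $0\le j\le\rho$. For $j>\rho$ it equals

$$\alpha_j+\tfrac12(\alpha_{j-1}+\alpha_{j+1})\ge0.$$

Let $j=\rho+i\le D$ with $i\ge1$. The triple $(\alpha_{j-1},\alpha_j,\alpha_{j+1})$ is $(i-1,i+1,i+1)$ for even $i$ and $(i,i,i+2)$ for odd $i$. In both cases the quantity is $2i+1=R_j$. ∎

### A.3 The matching construction

We use Theorem 1.1 of Baader et al. (2020). Let $G$ be continuous on a compact box $\Gamma$, and let $\eta'>0$. Then there is a ReLU network whose IBP output on every box $B\subseteq\Gamma$ lies in $[\min_BG-\eta',\max_BG+\eta']$.

**Lemma A.1 (Readout).** Let $F$ have fading memory and let $\eta>0$. For every sufficiently large $D$ there are $\delta_0>0$ and a ReLU network with the following property. Let $Z_0,Z_1,\dots$ and $B_0,\dots,B_D$ be nonempty boxes in $[-1,1]^m$, with every point of $B_j$ within $\ell_\infty$ distance $\delta_0$ of $Z_j$. Then the IBP output on $B_0\times\dots\times B_D$ lies in $[\min_ZF-\eta,\max_ZF+\eta]$, where $Z=\prod_jZ_j$.

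*Proof.* The filter $F$ is uniformly continuous on the compact product space. For large $D$, changing tokens beyond lag $D$ changes $F$ by at most $\eta/3$. Let $G$ be $F$ with those tokens set to zero. Choose $\delta_0$ so that moving the argument of $G$ by $\delta_0$ changes its value by at most $\eta/3$. Every value of $G$ on $\prod_jB_j$ is then within $2\eta/3$ of a value of $F$ on $Z$. Apply the cited theorem with $\eta'=\eta/3$. ∎

**Proof of Theorem 3.2(i).** Take $D\ge\rho$ and $\delta_0$ from Lemma A.1. Choose $\delta\le\delta_0/R_D$ with $2/\delta$ a positive integer. It suffices to compute estimates $\hat x_{-j}$, for $0\le j\le D$, whose IBP boxes lie in $[-1,1]^m$ and within $R_j(\varepsilon+\delta)$ of $x_{-j}$. Lemma A.1 then applies with $Z=C_\varepsilon(x)$. We treat each coordinate separately, so let $m=1$.

The tokens at lags $0,\dots,\rho$ are in the view of layer $Q$. Convolutions with a single unit tap deliver them with exact intervals. For the larger lags we use a scan in layer $Q$.

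*Encoding.* Let $\operatorname{clip}(s)=1-\operatorname{ReLU}(1-\operatorname{ReLU}(s))$. Its interval extension is exact and lies in $[0,1]$. Put $\theta_n=-1+n\delta$. For each cell $(\theta_{n-1},\theta_n)$, with $1\le n\le2/\delta$, define

$$\sigma_n(x)=\operatorname{clip}\Big(\frac{x-\theta_{n-1}}{\delta}\Big),\qquad h_t=\tfrac13h_{t-1}+\tfrac23\sigma_n(x_{t-\rho}).$$

Start this channel at $\sigma_n(0)$. Storing $h_t-\sigma_n(0)$ turns this into a zero initial state. With $X_t=\{0\}$ and $H_t=\{\sigma_n(0)\}$ before the context, the IBP intervals satisfy

$$H_t=\tfrac13H_{t-1}+\tfrac23\sigma_n(X_{t-\rho})\subseteq[0,1]\qquad\text{for all }t\le0.$$

*Decoding.* Put $s^{(0)}=h_0$, and for $i\ge0$ let

$$\beta_n^{(i)}=\operatorname{clip}(3s^{(i)}-1),\qquad s^{(i+1)}=3s^{(i)}-2\beta_n^{(i)}.$$

Suppose that the interval of $s^{(i)}$ is $H_{-i}$, and that $\sigma_n(X_{-\rho-i})=\{\beta\}$ with $\beta\in\{0,1\}$. Then $3H_{-i}-1=H_{-i-1}+2\beta-1$. This interval lies in $[-1,0]$ if $\beta=0$, and in $[1,2]$ if $\beta=1$. So the interval of $\beta^{(i)}_n$ is the point $\beta$, and that of $s^{(i+1)}$ is $H_{-i-1}$.

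By induction, if the open cell $n$ meets none of $X_{-\rho},\dots,X_{-j}$, then the interval of $\beta_n^{(j-\rho)}$ is the point $\sigma_n(x_{-j})$. In every case this interval lies in $[0,1]$.

*The estimate.* For $j>\rho$ put

$$\hat x_{-j}=-1+\delta\sum_n\beta_n^{(j-\rho)}.$$

Its interval lies in $[-1,1]$. A cell can contribute to the upper end only in one of two ways.

- It has $\theta_{n-1}<x_{-j}+\varepsilon$. These cells have total length at most $x_{-j}+1+\varepsilon+\delta$.
- It meets one of the $j-\rho$ boxes $X_{-\rho},\dots,X_{-j+1}$. Each box meets cells of total length at most $2\varepsilon+2\delta$.

So the upper end is at most $x_{-j}+(2(j-\rho)+1)(\varepsilon+\delta)$. The same count, applied to $1-\hat x_{-j}=\delta\sum_n(1-\beta_n^{(j-\rho)})$, bounds the lower end. The model does not depend on $\varepsilon$. ∎

**Proof of Corollary 3.3.** The upper bounds follow from Theorem 3.2(i), whose case $\varepsilon=0$ bounds the clean error.

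For the lower bounds, take $x$ and $z$ from Theorem 3.2(ii). If the clean error is at most $\eta$, then $|y_0[z]-F(z)|\le\eta$. By Lemma 2.3(b),

$$W(\varepsilon)\ge|y_0[z]-F(x)|\ge|F(z)-F(x)|-\eta.$$

For (a), take $D=\max\{d,\rho\}$, which gives $|F(z)-F(x)|=R_d\varepsilon$. The output $y_0[z]$ is also forced for $X^\varepsilon(z)$. So $2W(\varepsilon)\ge|F(z)-F(x)|$, whatever the clean error.

For the alternating filter in (b), every lag contributes a nonnegative amount to $F(z)-F(x)$. Hence

$$W^*(F,\varepsilon)\ge\varepsilon\sum_{j\le D}w_jR_j\qquad\text{whenever }\varepsilon\le\frac1{D-\rho+2}.$$

Let $\varepsilon\downarrow0$ and then $D\to\infty$. For the power-law example, take $D=\rho+\lfloor1/\varepsilon\rfloor-2$. Both bounds are then of order $\varepsilon^{\alpha-1}$. ∎

### A.4 Averaging and overlap

**Proof of Lemma 3.5.** Let $M$ be the matrix with $M(h,1)=(f(h),1)$. Its characteristic polynomial $\chi$ has at most $b+1$ roots: the number 1, and the eigenvalues of the linear part of $f$.

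*Step 1: a sufficient condition.* Suppose that for every root $\lambda$ we have nonzero polynomials $\nu_\lambda$ and $\mu_\lambda$, with nonnegative coefficients, such that

$$\nu_\lambda(\lambda\gamma)\,\mu_\lambda(\gamma)=0\qquad\text{whenever }\gamma^N=1,\ \gamma\ne1. \tag{4}$$

Let $\nu(\xi)=\sum_s\nu_s\xi^s$ and $\mu(\xi)=\sum_e\mu_e\xi^e$ be their products over the roots, with multiplicity, normalised so that $\nu(1)=\mu(1)=1$.

Fix $\gamma$ as in (4). The polynomial $\xi\mapsto\mu(\gamma)\nu(\gamma\xi)$ has one factor for each root $\lambda$, and that factor vanishes at $\lambda$. So it is divisible by $\chi$, and the Cayley–Hamilton theorem gives $\mu(\gamma)\nu(\gamma M)=0$.

For $r\in\mathbb Z_N$ put $G_r=\sum_{s+e\equiv r}\nu_s\mu_eM^s$. Then $\sum_r\gamma^rG_r=\mu(\gamma)\nu(\gamma M)$ vanishes at every nontrivial $N$-th root of unity. By Fourier inversion, $NG_r=\nu(M)$ for every $r$. Applying this identity to $(h,1)$ gives

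$$\sum_{s+e\equiv r}N\nu_s\mu_e=1,\qquad \sum_{s+e\equiv r}N\nu_s\mu_e\,f^s(h)=\sum_s\nu_sf^s(h).$$

The last expression does not depend on $r$. It is the required common point, provided that $\deg\nu\le L$ and that the exponents of $\mu$ lie in $E$ modulo $N$.

*Step 2: real roots.* For $\lambda\ge0$, in either part, take $\nu_\lambda=\sum_{s=0}^{N-1}\lambda^{N-1-s}\xi^s$ and $\mu_\lambda=1$. For $\lambda<0$ and odd $N$, take $\nu_\lambda=\xi^N+|\lambda|^N$ and $\mu_\lambda=1$. These choices satisfy (4) and have degree at most $N$. This proves (i).

*Step 3: the other roots in (ii).* Let $\zeta\ne0$ have $\theta=|\arg\zeta|\in[\pi/N,\pi]$. We claim that $\zeta$ is a root of a nonzero polynomial of degree at most $N$ with nonnegative coefficients.

Let $n\le N$ be the least integer with $n\theta\ge\pi$. If $n\theta=\pi$, take $\xi^n+|\zeta|^n$. Otherwise the angular gaps between $1$, $\zeta^{n-1}$ and $\zeta^n$ are $(n-1)\theta$, $\theta$ and $2\pi-n\theta$. All three lie in $(0,\pi)$, so 0 is a positive combination of these three numbers. This proves the claim.

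Now let $\lambda\notin[0,\infty)$ be a root. The $N$ points $\lambda\gamma$ are equally spaced in angle. At most one of them, say $\lambda\gamma_0$, has an argument of modulus below $\pi/N$. Let $\nu_\lambda$ be the product of the polynomials from the claim over all the other points. Its degree is at most $N^2$.

If $\gamma_0$ exists and differs from 1, it has order $2^v$ for some $1\le v\le p$. Take $\mu_\lambda=1+\xi^{2^{v-1}}$, which vanishes at $\gamma_0$. Otherwise take $\mu_\lambda=1$. Then (4) holds. At most $b$ roots have $\mu_\lambda\ne1$, so the exponents of $\mu$ lie in $E_p$. ∎

**Proof of Proposition 3.6.** Put $\tau_\ell=\ell(\kappa+L)$. We construct $q$-periodic sequences $(g^\ell_t)_{t\in\mathbb Z}$, independent of $c$ and of the boxes, such that

$$g^\ell_t\in\mathcal H^\ell_t\qquad\text{for }q\tau_\ell\le t\le T. \tag{5}$$

Start with $g^0_t=o$.

Suppose that $g^0,\dots,g^{\ell-1}$ are given, and let $\bar v^\ell_t$ be the view formed from them. It is $q$-periodic. For $j<\ell$ we have $\tau_{\ell-1}+\kappa-\tau_j\ge(\ell-j)\kappa$. Hence (5) for the lower layers gives

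$$\bar v^\ell_t\in\mathcal V^\ell_t\qquad\text{for }q(\tau_{\ell-1}+\kappa)\le t\le T. \tag{6}$$

Fix a block $i$. Let $f_t$ be its update map at $\bar v^\ell_t$, and put $f=f_q\circ\dots\circ f_1$ and $h=h^{\ell,i}_0[z]$. Let $g$ be a common point of the $N$ sets in Definition 3.4.

Take an integer $\tau\in[\tau_\ell,T_0]$, and any $s\in\{0,\dots,L\}$ with $\tau-c-s\in E$ modulo $N$. Then $a=\tau-s$ lies in $c+E$ modulo $N$, and $\tau_{\ell-1}+\kappa\le a\le T_0$. The admissible input $z_{\cdot-qa}$ has state $h$ at time $qa$, so $h\in\mathcal H^{\ell,i}_{qa}$. By (6), we may apply (2) for $qs$ steps, which gives $f^s(h)\in\mathcal H^{\ell,i}_{q\tau}$.

The point $g$ is a convex combination of these points, by Definition 3.4 with $r=\tau-c$. So $g\in\mathcal H^{\ell,i}_{q\tau}$. For all integers $\tau$ and $0\le v<q$, define

$$g^{\ell,i}_{q\tau+v}=f_v\circ\dots\circ f_1(g).$$

By (2) and (6), this point lies in its forced set at every time in $[q\tau_\ell,T]$. The set $\mathcal H^\ell_t$ is the product over the blocks, so (5) holds for layer $\ell$.

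Finally $T=q\tau_Q$, and $y^*=\Psi(\bar v^Q_T,g^Q_T)$ is forced. ∎

### A.5 The two barriers

For $t\in\mathbb Z_{2^p}$, let $\operatorname{alt}(t)$ be the number of adjacent unequal pairs among the $p$ binary digits of $t$. It takes the values 0 and $p-1$. Adding a power of two modulo $2^p$ complements one contiguous run of digits, and so changes $\operatorname{alt}$ by at most 2. Therefore

$$|\operatorname{alt}(t+e)-\operatorname{alt}(t)|\le2b\qquad\text{for all }e\in E_p. \tag{7}$$

**Proof of Theorem 3.7.** Take $q=1$ and a triple $(N,E,L)$ from Lemma 3.5, and suppose that $d>T=Q(\kappa+L)$. Let $\psi:\mathbb Z_N\to[0,1]$ satisfy $\psi(0)=0$ and $|\psi(t+e)-\psi(t)|\le\varepsilon$ for all $t$ and all $e\in E$. Define

$$\phi(t)=\frac{\varepsilon}{T}\big(d-T-|t+d-T|\big)_+,\qquad x^c_t=\min\{\psi(t-c),\phi(t)\}\quad(c\in\mathbb Z_N).$$

Each $x^c$ vanishes in the far past and for $t\ge0$. Put $z=x^0$ and $o=0$. If $0\le a\le T$ and $a\in c+E$, then for all $t$

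$$|z_{t-a}-x^c_t|\le\max\big\{|\psi(t-a)-\psi(t-c)|,\ |\phi(t-a)-\phi(t)|\big\}\le\varepsilon.$$

By Proposition 3.6, a single output $y^*$ is forced at time $T$ for all the box sequences $X^\varepsilon(x^c)$.

The target at time $T$ is $x^c_{T-d}$. As $c$ varies, it takes the values $0$ and $\min\{\max\psi,\varepsilon(d/T-1)\}$. By Lemma 2.3(b), $y^*$ is within $W(\varepsilon)$ of both. Hence

$$W(\varepsilon)\ge\tfrac12\min\big\{\max\psi,\ \varepsilon(d/T-1)\big\}. \tag{8}$$

*Real spectrum.* Take $N=3$, $E=\{0\}$ and $\psi=(0,1,1)$. Then $T=Q(k+3b+2)$, and (8) is the claim. For $d\le T$ the claim is trivial.

*Arbitrary spectrum.* Let $\Lambda=d/(Q(k+b))$. We may assume that $\log_8\Lambda>2$. Put $p=\lfloor\log_8\Lambda\rfloor$, $N=2^p$ and $E=E_p$, and let

$$\psi=\min\Big\{1,\ \frac{\varepsilon\operatorname{alt}}{2b}\Big\}.$$

By (7), $\psi$ has the required property. We have $T\le Q(k+b)4^p$, so $d/T-1\ge2^p-1\ge(p-1)/(2b)$. Thus (8) gives $W(\varepsilon)\ge\frac12\min\{1,\varepsilon(p-1)/(2b)\}$. Finally $p-1\ge\log_8\Lambda-2$. ∎

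**Proof of Theorem 3.8.** Choose the parameters as follows, with $L$ from Lemma 3.5.

- For real spectrum, take $q=1$, $N=2n+1$, $E=\{0\}$, $c=0$ and $c'=n$.
- In general, take $q=n$, $p=4b+2$, $N=2^p$, $E=E_p$, $c=0$, and any $c'$ with $\operatorname{alt}(c')=4b+1$. By (7), the sets $c+E$ and $c'+E$ are disjoint.

In both cases the hypothesis gives $\Delta>T=qT_0$. Let $\mathcal A$ and $\mathcal A'$ be the sets of $a\in\{0,\dots,T_0\}$ that lie in $c+E$ and in $c'+E$ modulo $N$, respectively. They are disjoint, and the numbers $qa$ for $a\in\mathcal A\cup\mathcal A'$ are at least $n$ apart.

Let the box sequences end at time $T$. The document then occupies $I=\{T-\Delta-n+1,\dots,T-\Delta\}$, and all times in $[0,T]$ are free.

Fix $o\in S$. Define $z$ by writing $\omega$ on $I-qa$ for $a\in\mathcal A$, writing $\omega'$ on $I-qa$ for $a\in\mathcal A'$, and writing $o$ elsewhere. These intervals are disjoint, and $z$ is tame by Lemma 2.3(a).

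For $a\in\mathcal A$, the input $z_{\cdot-qa}$ carries $\omega$ on $I$ and tokens of $S$ elsewhere. So it is admissible for $X(\omega,\Delta)$. The same holds for $\mathcal A'$ and $X(\omega',\Delta)$. Proposition 3.6 gives an output that is forced for both sequences. By Lemma 2.3(b) it lies in both closed logit boxes, which therefore cannot certify different labels. ∎

### A.6 Clocks

**Proof of Proposition 3.9.** Take $D$ and $\delta_0$ from Lemma A.1. Choose an integer $N>\max\{D,1\}$ with $2^{1-N}\le\delta_0$.

For (a), let the first layer be $c_t=e^{2\pi i/N}c_{t-1}+1$. It takes $N$ distinct values, which determine the position modulo $N$. For (b), let it be $c_t=\frac12c_{t-1}+1$, whose first $T_{\max}$ values are distinct.

In either case the box of $c_t$ is a point. ReLU networks interpolate any function on a finite set. So there are gates $\gamma_r(c_t)$, for $r\in\mathbb Z_N$, that equal 1 when the position is $r$ modulo $N$ and 0 otherwise. In (b) this holds for the first $T_{\max}$ positions. The boxes of the gates are points too.

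For each coordinate and each $r$, the second layer has a channel

$$h^r_t=\tfrac12h^r_{t-1}+\gamma_r(c_t)\,x_t.$$

For $0\le j\le D$ put $\hat x_{-j}=2^j\sum_r\gamma_{r+j}(c_0)\,h^r_0$. Every product here has a point as one factor. So the IBP interval of $\hat x_{-j}$ is

$$\sum_{v\ge0}2^{-vN}X_{-j-vN}\ \subseteq\ X_{-j}+[-2^{1-N},2^{1-N}],$$

with $X_t=\{0\}$ before the context. Clip each estimate to $[-1,1]$ and apply Lemma A.1 with $Z_j=X_{-j}$. ∎
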